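# Exact Ground States of Biased Ising Models with Few Frustrated Faces

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph cuts minimize binary energies with arbitrary node biases but no frustration. Perfect matchings handle arbitrary frustration in planar models but almost no biases. We give an exact algorithm that admits both. On a graph embedded in a surface of Euler genus $g$ with $k$ frustrated faces, it computes a ground state in $(4d)^d\,n^{O(1)}$ operations, where $d=\max(1,g+k)$, for arbitrary biases and coupling strengths. Earlier algorithms had $g$ and $k$ in the exponent of $n$. The result extends to integer labels with convex interactions, and $k$ can be replaced by the number of vertex-disjoint frustrated faces. In particular, maximum-weight independent set is fixed-parameter tractable in the genus plus the number of disjoint odd faces. The key step is that, after a suitable reparameterization of the energy, the integer topological constraints on a cut need only be enforced modulo $4d$. The same argument yields an exact linear program of size $O((4d)^d n^2)$.

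## 1. Introduction

A binary pairwise model on a graph $G(\mathcal V,\mathcal E)$ has, up to a constant, the energy

$$E(\boldsymbol y)=\sum_{i\in\mathcal V}a_i\,y_i+\sum_{(i,j)\in\mathcal E}w_{ij}\,[y_i\ne y_j],\qquad \boldsymbol y\in\{0,1\}^{\mathcal V},\tag{1}$$

with *biases* $a_i$ and *disagreement costs* $w_{ij}$. If all $w_{ij}\ge0$, a minimum cut gives a ground state (Greig et al., 1989). If $G$ is planar and the biased nodes share a face, a perfect matching does (Barahona, 1982; Schraudolph and Kamenetsky, 2008). The first condition excludes frustration, and the second excludes the data terms of an image model.

Schraudolph and Kamenetsky (2008) close by suggesting two extensions: inference whose cost is exponential only in the genus, and hybrids of the two paradigms that go beyond treating biconnected components separately. We develop such a hybrid. Planar models with unrestricted biases and frustration are NP-hard (Barahona, 1982), so some exponential cost must be expected. We confine it to a factor that depends only on the genus and the number of frustrated faces.

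### 1.1 Signed Convex Energies

Our method applies to a class wider than (1). Throughout, $G$ is connected and loopless, and its edges are oriented arbitrarily.

**Definition 1** *Given edge signs $s_e\in\{\pm1\}$, put $(\delta\boldsymbol x)_e:=x_i-s_ex_j$ for $e=(i,j)$. A* signed convex energy *is a function*

$$E(\boldsymbol x)=\sum_{i\in\mathcal V}E_i(x_i)+\sum_{e\in\mathcal E}E_e\big((\delta\boldsymbol x)_e\big),\tag{2}$$

*bounded below on $\mathbb R^{\mathcal V}$, whose terms are convex piecewise linear functions $\mathbb R\to\mathbb R$ with integer breakpoints and rational slopes. A* ground state *is a minimizer over $\mathbb Z^{\mathcal V}$. We write $n$ for the total number of nodes, edges and breakpoints.*

To put (1) in this form, take $s_e=1$ and $E_e(t)=w_e|t|$ when $w_e\ge0$. Otherwise take $s_e=-1$ and $E_e(t)=|w_e|\,|t-1|$, which changes the energy by a constant. Set $E_i(t)=a_it+M\operatorname{dist}(t,[0,1])$, with $M>\sum|a_i|+\sum|w_e|$. All real and all integer minimizers then lie in the unit cube. The convex multi-label models of Ishikawa (2003) are included when their node terms are also convex.

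**Definition 2** *A closed walk is* frustrated *if the product of its edge signs is $-1$. Let $G$ be cellularly embedded in a closed surface, orientable or not, with faces $\mathcal F$ and* Euler genus *$g:=2-|\mathcal V|+|\mathcal E|-|\mathcal F|$. A face is frustrated if its boundary walk is. Let $k$ be the number of frustrated faces, and $\nu$ the largest number of pairwise vertex-disjoint ones.*

The embedding is part of the input, and is given by its boundary walks.

**Theorem 3** *Let $d:=\max(1,g+k)$. A ground state of any signed convex energy can be computed with*

- *(a) $(4d)^d\,n^{O(1)}$ operations, or*
- *(b) $2^{O((g+\nu)\log(g+\nu+2))}\,n^{O(1)}$ operations.*

*Both algorithms are deterministic, and the exponents of $n$ are absolute constants. The operations are arithmetic, comparison and rounding, on numbers of length polynomial in the input size.*

A small $k$ does not make a model nearly submodular. Consider an $L\times L$ grid with two frustrated plaquettes, at distance $\Omega(L)$ from each other and from the border. It contains $\Omega(L)$ disjoint frustrated cycles, so conditioning on a few nodes cannot reduce it to a graph cut. Theorem 3 solves it with a bias at every node.

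### 1.2 Earlier Work

The closest results concern maximum-weight independent sets. That problem is the case of (1) in which every edge strongly penalizes the labeling $(1,1)$, so that "frustrated" means "odd". Conversely, (1) reduces to it by subdividing edges.

Conforti et al. (2020) solved it in polynomial time when the genus and the number of disjoint odd cycles are fixed. They reduced it to finding a cheapest integer circulation in a prescribed homology class, a problem studied further by Morell et al. (2021). Fiorini et al. (2021) removed the genus bound for graphs with few disjoint odd cycles. Most recently, Fiorini, Kober, and McFarland (2026) kept the genus bound but restricted only the number of disjoint odd *faces*, and obtained running time $n^{f(g+\nu)}$ for a computable $f$. In all these algorithms the degree of the polynomial grows with the parameters. Theorem 3(b) makes it constant in the setting of the last paper, which contains that of the first.

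For models without biases, Galluccio et al. (2001) allow unlimited frustration at a cost exponential in the genus and polynomial in the magnitude of the integer couplings. Their result and ours are complementary.

Sections 2 and 3 turn the ground state problem into a flow problem with at most $d-1$ integer topological constraints and one parity constraint. They adapt known ideas, chiefly those of Conforti et al. (2020). Section 4 contains the new step, which replaces the integer constraints by congruences. Section 5 gives the algorithm, and Section 6 treats the parameter $\nu$ and lower bounds. Section 7 derives the linear program, and Section 8 discusses what remains.

## 2. Moving the Biases onto the Edges

Write $\mathbb H:=\mathbb Z+\frac12$. Scalar functions act on vectors componentwise. An *edge cost* is a function

$$c(\boldsymbol z)=\sum_{e\in\mathcal E}\big(J_e|z_e|+\omega_ez_e\big),\qquad|\omega_e|\le J_e.\tag{3}$$

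It is nonnegative, subadditive and positively homogeneous.

### 2.1 Layers

We repeatedly use a periodic form of thresholding. For an even integer $q>0$ and $\theta\in[0,q/2]$, let

$$\psi_\theta(t):=\Big\lfloor\frac{t-\theta}{q}\Big\rfloor+\Big\lfloor\frac{t+\theta}{q}\Big\rfloor+1.$$

This function is nondecreasing in $t$, and $\psi_\theta(t+q)=\psi_\theta(t)+2$. It satisfies $\psi_\theta(-t)=-\psi_\theta(t)$ unless $t\in\pm\theta+q\mathbb Z$. Since $\lfloor a\rfloor+\frac12-a$ has mean zero over a period,

$$\int_0^{q/2}\psi_\theta(t)\,d\theta=\int_{-q/2}^{q/2}\Big(\Big\lfloor\frac{t+\theta}q\Big\rfloor+\frac12\Big)d\theta=t.\tag{4}$$

Call $\theta$ *regular* for $\boldsymbol x\in\mathbb R^{\mathcal V}$ if no $x_i$ lies in $\pm\theta+q\mathbb Z$. At most $|\mathcal V|$ values of $\theta$ are irregular, and $\psi_\theta(\boldsymbol x)$ is constant between them. All its regular values can therefore be listed in polynomial time.

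**Lemma 4** *Let $\boldsymbol z=\delta\boldsymbol x+q\boldsymbol u$ with $\boldsymbol x\in\mathbb R^{\mathcal V}$ and $\boldsymbol u\in\mathbb Z^{\mathcal E}$. Define the* layers *$\boldsymbol z^\theta:=\delta\psi_\theta(\boldsymbol x)+2\boldsymbol u$. For every edge $e$,*

$$\int_0^{q/2}z^\theta_e\,d\theta=z_e,\qquad\int_0^{q/2}|z^\theta_e|\,d\theta=|z_e|.$$

*Hence $\int_0^{q/2}c(\boldsymbol z^\theta)\,d\theta=c(\boldsymbol z)$ for every edge cost $c$.*

**Proof** The first identity follows from (4). For $e=(i,j)$, put $t:=s_ex_j-qu_e$, so that $z_e=x_i-t$. For regular $\theta$, oddness and periodicity give $z_e^\theta=\psi_\theta(x_i)-\psi_\theta(t)$. By monotonicity, $z_e^\theta$ is zero or has the sign of $z_e$. This gives the second identity. ∎

### 2.2 The Residual Energy

The next two lemmas state half-integrality and persistency, familiar from roof duality (Nemhauser and Trotter, 1975; Hammer et al., 1984; Hochbaum et al., 1993). We prove them in the form we need.

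**Lemma 5** *A minimizer $\boldsymbol x^*$ of $E$ over $\mathbb R^{\mathcal V}$ with $2\boldsymbol x^*\in\mathbb Z^{\mathcal V}$ can be found in polynomial time.*

**Proof** Find a real minimizer $\boldsymbol x$ by linear programming. With $q=2$, put $\boldsymbol x^\theta:=\frac12\psi_\theta(2\boldsymbol x)$ for $\theta\in(0,1)$. Each term of (2) is an affine function plus a nonnegative combination of functions $|\cdot-\beta|$ with $\beta\in\mathbb Z$.

By (4), the mean of $\boldsymbol x^\theta$ is $\boldsymbol x$. Lemma 4, applied to $2\boldsymbol x$ with $u_e=-\beta$, shows that the mean of $|(\delta\boldsymbol x^\theta)_e-\beta|$ is $|(\delta\boldsymbol x)_e-\beta|$. The same holds for $|x_i^\theta-\beta|$, because $\psi_\theta$ is nondecreasing and fixes $2\beta$. Thus $E(\boldsymbol x^\theta)$ has mean $E(\boldsymbol x)$, and the best $\boldsymbol x^\theta$ is a minimizer. ∎

Let $U:=\{i:x_i^*\notin\mathbb Z\}$. Write $\boldsymbol\xi_U$ for $\boldsymbol\xi$ with its entries outside $U$ set to zero, and $E'(\boldsymbol h)$ for the one-sided derivative of $E$ at $\boldsymbol x^*$ in direction $\boldsymbol h$. By optimality, $E'\ge0$.

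Node terms in $U$, and edge terms with exactly one end in $U$, have non-integer arguments at $\boldsymbol x^*$ and are differentiable there. The *residual energy* therefore has the form

$$R(\boldsymbol\xi):=E'(\boldsymbol\xi_U)=\langle\boldsymbol b,\boldsymbol\xi\rangle+\sum_{e}J_e\,|(\delta\boldsymbol\xi)_e|\ \ge0.\tag{5}$$

Here $\boldsymbol b$ vanishes outside $U$, all $J_e\ge0$, and $J_e=0$ unless both ends of $e$ are in $U$. We keep the nodes and edges whose coefficients are zero, so the embedding, the signs, $g$ and $k$ are unchanged.

**Lemma 6** *We have $\min_{\mathbb Z^{\mathcal V}}E=E(\boldsymbol x^*)+\min_{\mathbb H^{\mathcal V}}R$. If $\boldsymbol\xi$ minimizes $R$ over $\mathbb H^{\mathcal V}$, then $\boldsymbol x^*+\frac12(\operatorname{sgn}\boldsymbol\xi)_U$ is a ground state.*

**Proof** For $\boldsymbol\sigma\in\{\pm\frac12\}^{\mathcal V}$, the vector $\boldsymbol x^*+\boldsymbol\sigma_U$ is integral. On the way to it from $\boldsymbol x^*$, each argument in (2) moves by at most $\frac12$ from a point of $\mathbb H$, or by at most $1$ from an integer. No breakpoint is crossed, so

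$$E(\boldsymbol x^*+\boldsymbol\sigma_U)=E(\boldsymbol x^*)+R(\boldsymbol\sigma).\tag{6}$$

Now let $\boldsymbol h$ be any vector with $h_i\in\mathbb H$ on $U$, and choose $\sigma_i=\frac12\operatorname{sgn}h_i$ on $U$. We claim that

$$E'(\boldsymbol h)=E'(\boldsymbol\sigma_U)+E'(\boldsymbol h-\boldsymbol\sigma_U)\ge R(\boldsymbol\sigma).\tag{7}$$

Additivity is clear for differentiable terms and for terms not involving $U$. Consider an edge within $U$. The maps $t\mapsto\frac12\operatorname{sgn}t$ and $t\mapsto t-\frac12\operatorname{sgn}t$ are both odd and nondecreasing on $\mathbb H$. The two parts of $(\delta\boldsymbol h)_e$ therefore never have opposite signs, which proves (7).

For an integer vector $\boldsymbol x$, convexity and (7) with $\boldsymbol h=\boldsymbol x-\boldsymbol x^*$ give $E(\boldsymbol x)\ge E(\boldsymbol x^*)+R(\boldsymbol\sigma)$. Taking $\boldsymbol h=\boldsymbol\xi_U$ instead gives $R(\boldsymbol\xi)\ge R(\frac12\operatorname{sgn}\boldsymbol\xi)$ for all $\boldsymbol\xi\in\mathbb H^{\mathcal V}$. Together with (6), these inequalities prove both statements. ∎

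### 2.3 Gauges

**Definition 7** *A* gauge *is a point of the polytope*

$$K:=\{\boldsymbol\omega\in\mathbb R^{\mathcal E}:\ \delta^\top\boldsymbol\omega=\boldsymbol b,\ \ |\omega_e|\le J_e\text{ for all }e\}.$$

Since $R$ is bounded below, linear programming duality shows that $K\neq\emptyset$. Every gauge defines an edge cost (3) for which

$$R(\boldsymbol\xi)=c(\delta\boldsymbol\xi).\tag{8}$$

The biases have now disappeared. In exchange, a unit step across an edge costs $J_e+\omega_e$ in one direction and $J_e-\omega_e$ in the other.

If $G$ has no frustrated cycle, a graph traversal finds $\boldsymbol\xi\in\{\pm\frac12\}^{\mathcal V}$ with $\delta\boldsymbol\xi=\boldsymbol0$, and this $\boldsymbol\xi$ is optimal. In Sections 3–5 we assume that $G$ has a frustrated cycle.

## 3. Closed Vectors and Their Classes

By (8), we must minimize $c$ over $\delta\mathbb H^{\mathcal V}$. We describe this set by local conservation laws and a few global conditions.

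Let $v_0,e_1,v_1,\dots,e_m,v_m=v_0$ be the boundary walk of a face $f$. Put $\varepsilon_0:=1$ and $\varepsilon_l:=s_{e_1}\cdots s_{e_l}$. There are signs $\alpha_l\in\{\pm1\}$ such that

$$\alpha_l(\delta\boldsymbol x)_{e_l}=\varepsilon_{l-1}x_{v_{l-1}}-\varepsilon_lx_{v_l}\quad\text{for all }\boldsymbol x.$$

Define $\partial_f\boldsymbol z:=\sum_l\alpha_lz_{e_l}$. If $f$ is unfrustrated, then $\varepsilon_m=1$ and the sum telescopes to $\partial_f\delta\boldsymbol x=0$.

Every edge occurs exactly twice among the boundary walks. We call these occurrences its two *sides*. Each side has a face and a sign $\alpha$.

**Definition 8** *A vector $\boldsymbol z\in\mathbb Z^{\mathcal E}$ is* closed *if $\partial_f\boldsymbol z=0$ for every unfrustrated face $f$. The lattice of closed vectors is $\mathcal Z$. The* class *of a closed vector is its image in $H:=\mathcal Z/\delta\mathbb Z^{\mathcal V}$.*

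The vectors of $\delta\mathbb H^{\mathcal V}$ are integral and closed. They form a single class, which we call $\tau$.

**Lemma 9** *$H\cong\mathbb Z^r\oplus\mathbb Z_2$ with $r\le g+k-1$, and $\tau$ is its element of order two.*

**Proof** Suppose $\sum_f\lambda_f\partial_f=0$, with $\lambda_f=0$ on frustrated faces. The coefficient of an edge between two distinct faces shows that $|\lambda_f|$ is the same on both. The dual graph is connected, so these dependencies form a space of dimension at most one. Therefore

$$\operatorname{rank}\mathcal Z\le|\mathcal E|-(|\mathcal F|-k-1)=|\mathcal V|+g+k-1.$$

If $\delta\boldsymbol x=\boldsymbol0$, following a frustrated cycle gives $x_v=-x_v$ at its nodes. By connectivity, $\boldsymbol x=\boldsymbol0$. So $\delta$ is injective, which bounds $r$ and shows $\tau\ne0$.

A torsion class is represented by an integer vector $\delta\boldsymbol x$ with $\boldsymbol x$ real. The same argument modulo $1$ shows that $\boldsymbol x$ lies in $\mathbb Z^{\mathcal V}$ or in $\mathbb H^{\mathcal V}$. Hence $0$ and $\tau$ are the only torsion classes. ∎

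A dynamic program could now assemble a closed vector edge by edge while tracking its $r$ integer coordinates. Their range grows with $n$, which puts $r$ into the exponent of $n$. We avoid this by tracking only residues.

## 4. From Classes to Residues

Fix $q:=4d$. We relax the feasible set from $\delta\mathbb H^{\mathcal V}$ to $\delta\mathbb H^{\mathcal V}+q\mathcal Z$. The added vectors correspond to no labeling, and their cost depends on the gauge. We choose a gauge under which none of them is cheaper than the optimum.

### 4.1 A Central Gauge

Given a gauge $\boldsymbol\omega$ with edge cost $c$, define for $\boldsymbol u\in\mathcal Z$

$$N(\boldsymbol u):=\min_{\boldsymbol x\in\mathbb R^{\mathcal V}}c(\delta\boldsymbol x+\boldsymbol u)\ \ge0.$$

We have $c(\boldsymbol z)=\max\{\langle\boldsymbol\omega-\boldsymbol\eta,\boldsymbol z\rangle:|\eta_e|\le J_e\text{ for all }e\}$. Minimizing over $\boldsymbol x$ imposes the dual constraint $\delta^\top(\boldsymbol\omega-\boldsymbol\eta)=\boldsymbol0$, so

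$$N(\boldsymbol u)=\max_{\boldsymbol\eta\in K}\langle\boldsymbol\omega-\boldsymbol\eta,\boldsymbol u\rangle.\tag{9}$$

**Definition 10** *A gauge is* central *if $N(-\boldsymbol u)\le(2d-1)\,N(\boldsymbol u)$ for all $\boldsymbol u\in\mathcal Z$.*

Although $K$ may have high dimension, (9) depends only on an $r$-dimensional projection of it. A convex body of that dimension is symmetric about its centroid up to a factor $r$, by the Minkowski–Radon inequality. To compute an adequate center we use barycentric spanners.

**Theorem 14 (Awerbuch and Kleinberg, 2008)** is the tool we need; we state it here for reference. *Let a compact set $S$ span a $D$-dimensional linear space. With $O(D^2\log(D+1))$ linear optimizations over $S$, one can find $D$ points of $S$ such that every point of $S$ is a linear combination of them with coefficients in $[-2,2]$.*

**Lemma 11** *A central gauge can be found in polynomial time.*

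**Proof** Choose $\boldsymbol u_1,\dots,\boldsymbol u_r\in\mathcal Z$ that, together with $\delta\mathbb R^{\mathcal V}$, span $\mathcal Z$ over the reals. Put

$$\pi(\boldsymbol\eta):=(1,\langle\boldsymbol\eta,\boldsymbol u_1\rangle,\dots,\langle\boldsymbol\eta,\boldsymbol u_r\rangle).$$

The span of $\pi(K)$ has dimension $D\le r+1\le d$, and can be determined by linear programming. Compute a spanner $\pi(\boldsymbol\eta_1),\dots,\pi(\boldsymbol\eta_D)$ of $\pi(K)$, and set $\boldsymbol\omega:=\frac1D\sum_l\boldsymbol\eta_l\in K$.

Fix $\boldsymbol u\in\mathcal Z$. Write $N:=N(\boldsymbol u)$ and $\gamma_l:=\langle\boldsymbol\omega-\boldsymbol\eta_l,\boldsymbol u\rangle$. Then $\sum_l\gamma_l=0$, and $\gamma_l\le N$ by (9).

For any $\boldsymbol\eta\in K$, write $\pi(\boldsymbol\eta)=\sum_l\lambda_l\pi(\boldsymbol\eta_l)$ with $|\lambda_l|\le2$. The first coordinate gives $\sum_l\lambda_l=1$. The vector $\boldsymbol\eta-\sum_l\lambda_l\boldsymbol\eta_l$ is then orthogonal to $\delta\mathbb R^{\mathcal V}$ and to every $\boldsymbol u_j$, hence to $\boldsymbol u$. Consequently

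$$\langle\boldsymbol\omega-\boldsymbol\eta,\boldsymbol u\rangle=N-\sum_l\lambda_l(N-\gamma_l)\ \ge\ N-2\sum_l(N-\gamma_l)=-(2D-1)N.$$

Applying (9) to $-\boldsymbol u$ completes the proof. ∎

### 4.2 Folding

A relaxed solution of class $\tau+q[\boldsymbol u]$ turns out to contain $2d-1$ layers of class $2[\boldsymbol u]$. Removing them leaves an error of only $2[\boldsymbol u]$. Under a central gauge, the saving pays for correcting that error.

**Theorem 12** *Let $c$ be the edge cost of a central gauge. Given $\boldsymbol z\in\delta\mathbb H^{\mathcal V}+q\mathcal Z$, one can compute in polynomial time a vector $\boldsymbol\xi\in\mathbb H^{\mathcal V}$ with $R(\boldsymbol\xi)\le c(\boldsymbol z)$. In particular,*

$$\min_{\mathbb H^{\mathcal V}}R=\min\{c(\boldsymbol z):\boldsymbol z\in\delta\mathbb H^{\mathcal V}+q\mathcal Z\}.\tag{10}$$

**Proof** Solve a linear Diophantine system to write $\boldsymbol z=\delta\boldsymbol x+q\boldsymbol u$ with $\boldsymbol x\in\mathbb H^{\mathcal V}$ and $\boldsymbol u\in\mathcal Z$. All irregular values of $\theta$ for $\boldsymbol x$ lie in $\mathbb H$, so the layers are constant between consecutive half-integers. Since $q/2=2d$, Lemma 4 gives

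$$c(\boldsymbol z)=\tfrac12c(\boldsymbol z^0)+\tfrac12c(\boldsymbol z^{2d})+\sum_{\theta=1}^{2d-1}c(\boldsymbol z^\theta).$$

Each layer lies in $\delta\mathbb R^{\mathcal V}+2\boldsymbol u$ and therefore costs at least $N(2\boldsymbol u)$. By centrality,

$$c(\boldsymbol z)\ge\tfrac12c(\boldsymbol z^0)+\tfrac12c(\boldsymbol z^{2d})+N(-2\boldsymbol u).\tag{11}$$

Next, find by linear programming a real vector $\boldsymbol p'$ with $c(\delta\boldsymbol p'-2\boldsymbol u)=N(-2\boldsymbol u)$. Apply Lemma 4 to $\delta\boldsymbol p'-2\boldsymbol u$ with period $2$ in place of $q$. The cheapest regular layer provides an *integer* vector $\boldsymbol p$ with

$$c(\delta\boldsymbol p-2\boldsymbol u)\le N(-2\boldsymbol u).\tag{12}$$

Returning to period $q$, define

$$\boldsymbol\xi:=\tfrac12\psi_0(\boldsymbol x)+\tfrac12\psi_{q/2}(\boldsymbol x)+\boldsymbol p.$$

The integer $\psi_0(t)=2\lfloor t/q\rfloor+1$ is odd, and $\psi_{q/2}(t)=2\lfloor t/q+\frac12\rfloor$ is even. Hence $\boldsymbol\xi\in\mathbb H^{\mathcal V}$. Moreover,

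$$\delta\boldsymbol\xi=\tfrac12\boldsymbol z^0+\tfrac12\boldsymbol z^{2d}+(\delta\boldsymbol p-2\boldsymbol u).$$

Subadditivity of $c$, together with (8), (11) and (12), gives $R(\boldsymbol\xi)\le c(\boldsymbol z)$. The other inequality in (10) follows from (8). ∎

## 5. Computing Ground States via Shortest Paths

Let $A:=H/qH$. By Lemma 9, $|A|=2q^r\le2(4d)^{d-1}$. We also write $\tau$ for its image in $A$.

The lattice $\mathcal Z$ is the kernel of an integer matrix, hence a direct summand of $\mathbb Z^{\mathcal E}$. The natural map $\mathcal Z\to A$ thus extends to a homomorphism $\ell:\mathbb Z^{\mathcal E}\to A$. It can be computed in polynomial time by Smith normal form (Kannan and Bachem, 1979). The right-hand side of (10) asks for a cheapest closed vector with $\ell(\boldsymbol z)=\tau$.

### 5.1 The Signed Dual Graph

The *signed dual* is a directed graph with two nodes $(f,\pm1)$ for each unfrustrated face $f$, and one further node $*$. If $f$ is frustrated, both $(f,1)$ and $(f,-1)$ denote $*$. For each edge $e$ with sides $(f,\alpha)$ and $(f',\alpha')$, and each $\varepsilon\in\{\pm1\}$, it has the two arcs

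$$(f,-\varepsilon\alpha)\to(f',\varepsilon\alpha'),\qquad(f',-\varepsilon\alpha')\to(f,\varepsilon\alpha).$$

Both arcs *carry* the vector $\varepsilon\boldsymbol1_e$ and have length $J_e+\varepsilon\omega_e\ge0$. A collection of walks carries the sum of the vectors of its arcs.

**Lemma 13** *Every collection of closed walks in the signed dual carries a closed vector $\boldsymbol z$, and has total length at least $c(\boldsymbol z)$. Every closed vector $\boldsymbol z$ is carried by such a collection of total length exactly $c(\boldsymbol z)$.*

**Proof** Fix an unfrustrated face $f$. Give node $(f,a)$ the potential $a$, and all other nodes potential $0$. The potential difference along an arc equals $\partial_f$ of the vector it carries. Closed walks therefore carry closed vectors. The length bound follows from subadditivity of $c$.

Conversely, let $\boldsymbol z$ be closed. Take $|z_e|$ copies of each edge $e$. Each copy has one end for each side $(f,\alpha)$ of $e$. Place that end at $f$ and give it the sign $\alpha\operatorname{sgn}z_e$.

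At an unfrustrated face the signs sum to $\partial_f\boldsymbol z=0$, so the ends there can be matched in pairs of opposite sign. This links the copies into cycles, and into paths whose extreme ends lie at frustrated faces. Traverse each of them in either direction.

A copy entered at an end $(f,a)$ and left at an end $(f',a')$ corresponds to the arc $(f,-a)\to(f',a')$. The next copy is entered at an end $(f',-a')$, so its arc starts at $(f',a')$. Cycles thus become closed walks, and paths become closed walks through $*$. Their total length is $c(\boldsymbol z)$. ∎

### 5.2 The Algorithm

We track residues in a covering graph, as Erickson and Nayyeri (2011) do for $\mathbb Z_2$-homology. The *search graph* has an *idle* state for each $a\in A$. It also has a state $(v,v',a)$ for each $a\in A$ and each pair of nodes $v,v'$ of the signed dual. Here $v$ records where the current walk began. The transitions are:

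- $a\to(v,v,a)$ and $(v,v,a)\to a$, of length zero;
- $(v,v',a)\to(v,v'',a+\ell(\varepsilon\boldsymbol1_e))$ for each arc $v'\to v''$ carrying $\varepsilon\boldsymbol1_e$, with the length of that arc.

Walks from idle state $0$ to idle state $\tau$ correspond to collections of closed walks whose vector satisfies $\ell(\boldsymbol z)=\tau$. The search graph has $O(|A|\,|\mathcal F|\,|\mathcal E|)$ states and transitions.

---

**Algorithm 1** Ground State of a Signed Convex Energy

---

**Input:** energy (2) on an embedded graph with a frustrated cycle

1. Compute $\boldsymbol x^*$, $U$ and the residual energy $R$ (Section 2.2).
2. Compute a central gauge (Lemma 11).
3. Find a shortest path from $0$ to $\tau$ in the search graph. Let $\boldsymbol z$ be the vector it carries.
4. Fold $\boldsymbol z$ into $\boldsymbol\xi\in\mathbb H^{\mathcal V}$ (Theorem 12).

**Output:** $\boldsymbol x^*+\frac12(\operatorname{sgn}\boldsymbol\xi)_U$

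---

**Proof of Theorem 3(a)** The unfrustrated case was settled in Section 2.3. Otherwise, Lemma 13 shows that Step 3 solves the relaxed problem in (10). By Theorem 12, $\boldsymbol\xi$ minimizes $R$ over $\mathbb H^{\mathcal V}$. By Lemma 6, the output is a ground state.

All lengths are nonnegative, so Dijkstra's algorithm performs Step 3 in $(4d)^dn^{O(1)}$ operations. The other steps use integer linear algebra and polynomially many linear programs. The constraint matrices of these programs have entries in $\{0,\pm1\}$, and the input numbers enter only their objectives and right-hand sides. Such programs are solvable with a number of operations polynomial in the size of the matrix alone (Tardos, 1986). Taking the spanner points to be vertices of $K$ keeps all numbers of polynomial length. ∎

## 6. Touching Faces and Lower Bounds

### 6.1 Disjoint Frustrated Faces

Many frustrated faces may meet at one node, so $k$ can be much larger than $\nu$. In that case we condition on a few nodes. The following is a packing-versus-covering argument of a standard kind (*cf.* Bienstock and Dean, 1992).

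**Lemma 15** *One can find in polynomial time a set $X$ of at most $24\nu$ nodes that meets all but at most $g$ of the frustrated faces.*

**Proof** Start with $X=\emptyset$, and suppose that $m>g$ frustrated faces still avoid $X$. Choose an inclusion-minimal node set $W$ such that any two of these faces that share a node also share a node of $W$. Each node of $W$ lies on at least two of them. We count incidences between $W$ and the $m$ faces.

By minimality, the nodes of $W$ that lie on exactly two faces determine distinct pairs of faces. They form the edges of a simple graph on $m$ vertices, embedded in the surface. By Euler's formula there are at most $3(m+g)$ of them, giving at most $6(m+g)$ incidences.

Suppose the other nodes of $W$ have $I$ incidences. There are at most $I/3$ such nodes, and their incidence graph is simple, bipartite and embedded. Hence $I\le2(m+I/3+g)$, that is, $I\le6(m+g)$.

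The total is at most $12(m+g)<24m$, so some face $f$ has at most $23$ nodes in $W$. Add these to $X$, together with one arbitrary node of $f$. Now $f$, and every remaining face that touches it, meets $X$. Repeating this step selects pairwise disjoint faces, so it stops after at most $\nu$ rounds. ∎

**Proof of Theorem 3(b)** By the proof of Lemma 6, it suffices to minimize $R$ over $\{\pm\frac12\}^{\mathcal V}$. This is a binary problem on the same signed graph. Enumerate the $2^{|X|}$ labelings of $X$. For each of them, the edge terms at $X$ become node terms or constants, so the signs of these edges may be chosen freely.

The duals of the edges at $X$ connect the faces that meet $X$ into at most $|X|$ components. Changing the sign of an edge between two distinct faces toggles the frustration of both. Working from the leaves of a spanning tree, we can therefore leave at most one frustrated face in each component. Faces that avoid $X$ are unaffected.

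Each resulting instance has at most $|X|+g$ frustrated faces. Part (a) applies with $d\le\max(1,2g+24\nu)$. ∎

### 6.2 Lower Bounds

Routine reductions show that neither parameter can be dropped. The dependence on $g$ is optimal up to the logarithm in the exponent.

**Theorem 16** *Under the exponential time hypothesis, ground states of* (1) *cannot be computed in time $2^{o(g)}n^{O(1)}$ when $k=0$, nor in time $2^{o(\sqrt k)}n^{O(1)}$ when $g=0$.*

**Proof** The hypothesis excludes time $2^{o(|\mathcal V|+|\mathcal E|)}$ for independent set, and time $2^{o(\sqrt{|\mathcal V|})}$ for its planar case (see Cygan et al., 2015, Chapter 14). The second claim follows because $k\le|\mathcal F|=O(|\mathcal V|)$ in a simple plane graph.

For the first claim, embed a spanning tree of a connected instance. Insert each further edge, twisted if necessary so that it does not split the face. The result has a single face and Euler genus $|\mathcal E|-|\mathcal V|+1$. Its boundary walk uses every edge twice, so $k=0$. ∎

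## 7. Application to Parameter Estimation

Maximum-margin training repeatedly minimizes the energy minus a loss (Taskar et al., 2004). The matching approach requires a loss defined on edges, because the Hamming loss on nodes adds a bias to every node. Theorem 3 accepts the node loss directly.

If training keeps the edge signs fixed, a single linear program serves for all parameter values. Assume that $G$ has a frustrated cycle, and define

$$Q:=\operatorname{conv}\big\{(\boldsymbol y,\boldsymbol t):\ \boldsymbol y\in\{0,1\}^{\mathcal V},\ \boldsymbol t\ge|\delta(\boldsymbol y-\tfrac12\boldsymbol1)|\big\}.$$

Minimizing (1) amounts to minimizing $\langle\boldsymbol a,\boldsymbol y\rangle+\sum_e|w_e|\,t_e$ over $Q$. Note that the states and transitions of the search graph depend only on the signed embedding. The energy affects only their lengths.

**Theorem 17** *Consider a unit flow from $0$ to $\tau$ in the search graph, and let $z_e^\pm$ be its total value on transitions carrying $\pm\boldsymbol1_e$. Then $Q$ is the set of pairs $(\boldsymbol y,\boldsymbol t)$ for which some such flow satisfies*

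$$\boldsymbol y\in[0,1]^{\mathcal V},\qquad\boldsymbol z^+-\boldsymbol z^-=\delta(\boldsymbol y-\tfrac12\boldsymbol1),\qquad\boldsymbol z^++\boldsymbol z^-\le\boldsymbol t.\tag{13}$$

*This linear description has $O((4d)^dn^2)$ variables and constraints.*

**Proof** By Lemma 13, each generating point of $Q$ satisfies (13). Both sets are polyhedra with recession cone $\{\boldsymbol0\}\times\mathbb R_{\ge0}^{\mathcal E}$. It therefore suffices to show that no objective $\langle\boldsymbol a,\boldsymbol y\rangle+\langle\boldsymbol\mu,\boldsymbol t\rangle$ with $\boldsymbol\mu\ge\boldsymbol0$ has a smaller value under (13) than its minimum over $Q$.

Let $E(\boldsymbol y)=\langle\boldsymbol a,\boldsymbol y\rangle+\sum_e\mu_e|\delta(\boldsymbol y-\frac12\boldsymbol1)_e|$, with the penalty of Section 1.1 added outside the cube. Then $x_i^*=\frac12$ on $U$, and $J_e=\mu_e$ on edges within $U$.

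Let $E_0$ be $E$ without the terms of those edges, so that $E_0(\boldsymbol x^*)=E(\boldsymbol x^*)$. The terms of $E_0$ that involve $U$ are differentiable at $\boldsymbol x^*$. For $\boldsymbol h:=\boldsymbol y-\boldsymbol x^*$, convexity therefore gives

$$E_0(\boldsymbol y)\ge E(\boldsymbol x^*)+\langle\boldsymbol b,\boldsymbol h\rangle+E'(\boldsymbol h-\boldsymbol h_U)\ge E(\boldsymbol x^*)+\langle\boldsymbol b,\boldsymbol y-\tfrac12\boldsymbol1\rangle.$$

Choose a central gauge $\boldsymbol\omega$ for $E$. Under (13), the last inner product equals $\langle\boldsymbol\omega,\boldsymbol z^+-\boldsymbol z^-\rangle$. The objective is thus at least

$$E_0(\boldsymbol y)+\sum_eJ_e(z_e^++z_e^-)\ \ge\ E(\boldsymbol x^*)+\sum_e\big[(J_e+\omega_e)z_e^++(J_e-\omega_e)z_e^-\big].$$

The last sum is the cost of the flow, so it is at least the length of a shortest path from $0$ to $\tau$. That length is $\min_{\mathbb H^{\mathcal V}}R$ by Theorem 12 and Lemma 13. Lemma 6 completes the proof. ∎

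When all signs are negative, the face of $Q$ on which $t_e=1-y_i-y_j$ for every edge $e=(i,j)$ projects onto the independent set polytope of $G$. That polytope therefore also has an extended formulation of size $O((4d)^dn^2)$.

## 8. Discussion and Outlook

Exact ground state computation in embedded models does not require a choice between biases and frustration. With arbitrary biases, the genus and the frustrated faces contribute a factor to the running time that is independent of the model's size. The freedom to reparameterize an energy, normally used to tighten lower bounds, is used here to make a modular relaxation exact.

Three limitations should be stated.

First, our bound is $2^{O(d\log d)}$ rather than $2^{O(d)}$. The logarithm comes from the possible asymmetry of the projected gauge polytope. For planar models there is a wider gap, between our bound and the $2^{\Omega(\sqrt k)}$ of Theorem 16.

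Second, the method does not subsume planar matching, which tolerates unlimited frustration when there are no biases. It also does not address partition functions or marginals, since Theorem 12 preserves only the optimum.

Third, we have not implemented the algorithm. The proof of Theorem 12 needs only the modulus $2\rho+2$ when the gauge satisfies $N(-\boldsymbol u)\le\rho N(\boldsymbol u)$ for an integer $\rho$. Measuring $\rho$ on image models would show how far the search graph can be shrunk in practice.
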